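# The viscosity explicit midpoint rule for an infinite family of accretive operators: in which spaces does it converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sow's generalized viscosity explicit method finds a common zero of infinitely many accretive operators by Euler steps along a varying average of their resolvents. We replace the Euler step by Runge's explicit midpoint step. For $m$-accretive operators in a real Banach space of dimension at least three, there are only two possibilities. If the norm satisfies an elementary condition, called roundness, the method converges strongly for all small step sizes. Otherwise, for every step size, some finite family with periodic weights has geometrically growing orbits. The second case includes $\ell_q$ for every $q\ne2$. A space in which a step $h\le1$ always gives bounded orbits is $Ch^{-2}$-isomorphic to a Hilbert space, and this exponent is optimal. With constant weights and resolvent parameter, however, the method converges in $L_q$, $1<q<2$, for all $0<h<1$. The dichotomy extends to a class of Runge–Kutta methods with a vanishing weight.

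*Key words:* accretive operator, viscosity method, explicit midpoint rule, Hilbert space characterization.

## Introduction

Let $E$ be a real Banach space. An operator $B:E\to2^E$ is called *accretive* if $\|x-y\|\le\|x-y+r(u-v)\|$ whenever $u\in Bx$, $v\in By$ and $r>0$. It is *$m$-accretive* if, in addition, $I+rB$ is onto for all $r>0$. The resolvent $J_r^B=(I+rB)^{-1}$ is then nonexpansive on $E$, and its fixed points are the zeros of $B$.

Let $B_1,B_2,\dots$ be $m$-accretive with $F=\bigcap_iB_i^{-1}(0)\ne\emptyset$. To approximate a point of $F$, one forms the averages
$$T_n=\beta_{n,0}I+\sum_{i\ge1}\beta_{n,i}J^{B_i}_{r_n},\qquad A_n=I-T_n,$$
and discretizes the equation $x'=-A_nx$. Following Moudafi [10] and Xu [17], strong convergence is enforced by a contraction $f:E\to E$, with constant $\theta\in[0,1)$, taken with weight $\alpha_n$. We call these data *admissible* if $\alpha_n,\beta_{n,i}\in(0,1)$, $r_n>0$, and

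(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $\sum_{i\ge0}\beta_{n,i}=1$;

(iii) $\liminf_n r_n>0$ and $\liminf_n\beta_{n,0}\beta_{n,i}>0$ for each $i$.

Marino, Scardamaglia and Zaccone [9] proposed a viscosity scheme modelled on the explicit midpoint rule. Building on it, Sow obtained the following result.

**Theorem 1** ([14, Theorem 3]). *Let $E$ be uniformly convex with a weakly continuous duality map. For admissible data and $s_n\in(0,1)$ with $\limsup s_n<1$, the iterates*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(s_nx_n+(1-s_n)T_nx_n\big)\tag{1}$$
*converge strongly to the unique $x^*\in F$ such that*
$$\langle x^*-f(x^*),J(x^*-p)\rangle\le0,\qquad p\in F,\tag{2}$$
*where $J$ is the normalized duality map.*

The inner step in (1) equals $x_n-(1-s_n)A_nx_n$, which is an Euler step. This raises a natural question: does Theorem 1 hold for the explicit midpoint rule itself? For $h>0$, a nonexpansive map $T$ and $A=I-T$, put
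$$S_Tx=x-hA\big(x-\tfrac h2Ax\big).$$
The method in question is
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_{T_n}x_n,\qquad x_0\in E.\tag{3}$$
We call $h$ *stable* for $E$ if (3) is bounded for all admissible data and all $x_0$.

The schemes of [9, 14] use only compositions and convex combinations, whereas $S_Tx$ contains the term $-\frac{h^2}2Tx$. Contractivity and monotonicity of Runge–Kutta steps were studied by Dahlquist and Jeltsch [2] and Higueras [3] for inner product norms, and by Kraaijevanger [8] for all norms simultaneously. Contractivity does not help here. Sanz-Serna and Zygalakis [13] showed that the midpoint step can expand distances for arbitrarily small $h$, even in the Euclidean plane. Nevertheless, in Hilbert space Korpelevich's extragradient argument [6] shows that small steps do not increase the distance to a zero. To our knowledge, the Banach spaces with this property have not been identified.

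Below we determine all spaces of dimension at least three that have a stable step, and we prove that (3) converges in them for small $h$ (Theorems 2 and 3). These spaces are isomorphic to Hilbert spaces, with an estimate of optimal order (Theorem 4). In particular, the answer to the question is negative in $\ell_q$, $q\neq2$, the model example for Theorem 1. We then apply the results to $L_q$ spaces and to other Runge–Kutta methods.

## 1 Preliminaries

Throughout, $\dim E\ge2$. A functional $\phi\in E^*$ *norms* $x\ne0$ if $\|\phi\|=1$ and $\phi(x)=\|x\|$. If $\phi$ norms a unit vector $x$, the decomposition $y=\phi(y)x+(y-\phi(y)x)$ gives
$$\|\psi-\phi\|\le|1-\psi(x)|+2\|\psi|_{\ker\phi}\|,\qquad\psi\in E^*.\tag{4}$$
The space $E$ is uniformly smooth exactly when norming functionals are unique and depend uniformly continuously on the unit vector. If $E$ is uniformly convex and $\|z_n\|\le\|x_n\|\le M$, then
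$$\|x_n\|-\|\tfrac12(x_n+z_n)\|\to0\quad\Longrightarrow\quad x_n-z_n\to0.\tag{5}$$
We write $d_H(E)$ for the Banach–Mazur distance from $E$ to a Hilbert space. The notation $a\asymp b$ means that each side is at most a constant multiple of the other.

**Definition 1.** Let $0<\delta\le1$. The space $E$ is *$\delta$-round* if
$$\|x+v\|\le\|x+\xi\|$$
whenever $\phi$ norms $x$, the vectors $v,\xi$ lie in $\ker\phi$, and $\|v\|\le\delta\|\xi\|$. It is *round* if it is $\delta$-round for some $\delta$.

This is an analogue, for unit spheres, of the round sections of convex functions studied by Kovalev and Maldonado [7]. By the Hahn–Banach theorem, $\delta$-roundness passes to subspaces.

**Example 1.** Suppose that $m\|v\|^2\le\|x+v\|^2-\|x\|^2\le M\|v\|^2$, with $m>0$, whenever $\phi$ norms $x$ and $v\in\ker\phi$. Then $E$ is $\sqrt{m/M}$-round. In particular, Hilbert spaces are $1$-round.

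For $1<q<\infty$, $q\ne2$, the space $\ell_q^3$ is not round. At $x=(1,1,0)$, both $(0,0,1)$ and $(1,-1,0)$ lie in $\ker\phi$, but
$$\|x+t(0,0,1)\|^q=2+|t|^q,\qquad\|x+t(1,-1,0)\|^q=2+q(q-1)t^2+O(t^4).$$

**Lemma 1** ([1, 11]). *Let $E$ be strictly convex and uniformly smooth. Let $W$ be a countable convex combination, with positive coefficients, of nonexpansive self-maps of $E$ whose common fixed point set $F$ is nonempty. Then $\operatorname{Fix}W=F$, and there is a unique nonexpansive retraction $Q:E\to F$ with $\langle u-Qu,J(p-Qu)\rangle\le0$ for $u\in E$, $p\in F$. If $\{z_n\}$ is bounded and $z_n-Wz_n\to0$, then*
$$\limsup_n\langle u-Qu,J(z_n-Qu)\rangle\le0.$$

The first assertion is due to Bruck. By Reich's theorem, $Qu$ is the strong limit, as $t\downarrow0$, of the points $w_t=tu+(1-t)Ww_t$. The last assertion is the usual consequence. Accretivity of $I-W$ gives
$$t\langle u-w_t,J(z_n-w_t)\rangle\le\|z_n-Wz_n\|\,\|z_n-w_t\|,$$
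and one lets $n\to\infty$ and then $t\downarrow0$. The solution of (2) is the fixed point of the contraction $Q\circ f$.

**Lemma 2** ([12]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nt_n$, where $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$. Suppose that $\limsup_kt_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

The next two lemmas describe round spaces.

**Lemma 3.** *Let $E$ be $\delta$-round, $k\neq0$, $\|y-k\|\le\|y\|$ and $\|z-y\|\le\frac\delta8\|k\|$. Then $z\ne0$, and $\phi(k)\ge0$ for every $\phi$ norming $z$. Consequently $\|z\|\le\|z+tk\|$ for all $t\ge0$.*

**Proof.** Assume $\|k\|=1$ and put $c=\delta/8$. Then $\|y\|\ge\frac12$, so $z\ne0$. Let $\phi$ norm $z$, put $w=z/\|z\|$, and suppose that $\sigma=-\phi(k)>0$. The number $a=\phi(y)$ satisfies
$$a\ge\|y\|-2c\ge\tfrac14,\qquad a+\sigma=\phi(y-k)\le\|y\|\le a+2c.$$
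Hence $\sigma\le2c$ and $\lambda=(a+\sigma)/a\in(1,2]$.

Write $y=aw+y'$ and $k=-\sigma w+k'$, with $y',k'\in\ker\phi$. Then $\|y'\|\le2c$ and $\|k'\|\ge1-2c$, so $\|\lambda y'\|\le\delta/2\le\delta\|y'-k'\|$. Roundness gives
$$\lambda\|y\|=\|(a+\sigma)w+\lambda y'\|\le\|(a+\sigma)w+y'-k'\|=\|y-k\|\le\|y\|,$$
a contradiction. □

**Lemma 4.** *A round space is uniformly convex and uniformly smooth.*

**Proof.** Let $E$ be $\delta$-round, let $\phi_0$ norm a unit vector $w$, and let $u\in\ker\phi_0$ be a unit vector. The function $G(t)=\|w+tu\|-1$ is convex and nondecreasing on $[0,\infty)$, and $G(3)\ge1$.

*Convexity.* For $t>0$, put $y=w+tu$ and $k=tu-G(t)w$. Then $\|y-k\|=\|y\|$. Since $G(t)=|\phi_0(k)|\le\|k\|$, we have $t\le2\|k\|$. With $\epsilon=\delta/24$, Lemma 3 applies to $z=y-\epsilon tu-\epsilon k$ and yields
$$1+\epsilon G(t)=\phi_0(z)\le\|z\|\le\|z+\epsilon k\|=1+G((1-\epsilon)t).$$
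Thus $G(3(1-\epsilon)^m)\ge\epsilon^m$ for all $m$, uniformly in $w,\phi_0,u$.

Now let $x_n,y_n$ be unit vectors with $\|x_n+y_n\|\to2$. Let $\psi_n$ norm $w_n=(x_n+y_n)/\|x_n+y_n\|$. Then $\psi_n(x_n)\to1$, and $x_n/\psi_n(x_n)=w_n+\xi_n$ with $\xi_n\in\ker\psi_n$. The lower bound on $G$ forces $\xi_n\to0$. Hence $x_n-w_n\to0$, and likewise $y_n-w_n\to0$.

*Smoothness.* Fix $0<\epsilon\le\frac14$ and an integer $M\ge1/\epsilon$. Let $\phi_m$ norm $x_m=w+\epsilon^mu$ for $1\le m\le M+1$. The numbers $\phi_m(u)$ are subgradients of $G$, so they are nonincreasing and lie in $[0,1]$. Choose $m\le M$ with $\phi_m(u)-\phi_{m+1}(u)\le\epsilon$, and put
$$\phi=\phi_{m+1},\qquad x=x_{m+1}/\|x_{m+1}\|,\qquad s=\epsilon^m-\epsilon^{m+1}.$$
Then $x_m=tx+\xi$, where $t=\phi(x_m)\in[1,2]$ and $\xi=s(u-\phi(u)x)\in\ker\phi$. Moreover,
$$\|x_m\|\le\|x_{m+1}\|+s\phi_m(u)\le t+\epsilon s.$$
The triangle inequality and evaluation of $\phi_0$ give $\|\xi\|\ge s\max\{1-\phi(u),\phi(u)/2\}\ge s/3$. By roundness, $\|tx+v\|\le t+\epsilon s$ for all $v\in\ker\phi$ with $\|v\|\le\delta s/3$.

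Let $\psi$ norm a unit vector $z$ with $\|z-w\|\le\epsilon^{M+1}$. Then $\|z-x\|\le3\epsilon^{m+1}\le4\epsilon s$, so $\psi(x)\ge1-4\epsilon s$. It follows that $\psi(v)\le9\epsilon s$ for the above $v$. By (4), $\|\psi-\phi\|\le58\epsilon/\delta$. The radius $\epsilon^{M+1}$ does not depend on $w$, so $E$ is uniformly smooth. □

The last two lemmas hold in every Banach space. Lemma 6 adapts the familiar Hilbert space device of turning a vector by many projections; compare [4].

**Lemma 5.** *Let $\|w\|=\|e\|=\|\phi\|=1$, and let $\chi:E\to\mathbb R$ be such that $\phi-2\chi$ is $1$-Lipschitz. Then $Uz=\phi(z)w+\chi(z)(e-w)$ is nonexpansive.*

**Proof.** Let $s,t$ be the increments of $\phi-\chi$ and $\chi$ between $z$ and $z'$. Then
$$\|Uz-Uz'\|\le|s|+|t|=\max\{|s+t|,|s-t|\}\le\|z-z'\|.\qquad\square$$

**Lemma 6.** *Suppose that $\|a\|>\|x\|$ and $0\notin[a,x]$. There are linear projections $P_1,\dots,P_m$ of norm one such that $P_m\cdots P_1z=c\,\phi_1(z)x$ for all $z$, where $c>0$, the functional $\phi_1$ norms a point of $[a,x]$, and $c\,\phi_1(a)>1$.*

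**Proof.** Let $\phi_j$ norm $a_j=a+\frac jm(x-a)$, and put $w_j=a_j/\|a_j\|$ and $P_j=\phi_j(\cdot)w_j$. Then $P_jw_{j-1}=(1-\epsilon_j)w_j$, where
$$0\le\epsilon_j\|a_{j-1}\|=(\phi_{j-1}-\phi_j)(a_{j-1})\le\tfrac1m(\phi_j-\phi_{j-1})(x-a).$$
The right-hand side telescopes, so $\sum_j\epsilon_j=O(1/m)$. Take $m$ so large that $(1-\sum_j\epsilon_j)\|a\|>\|x\|$. □

## 2 Main results

We begin with convergence. In the next theorem one may always take $\delta_2=\delta$.

**Theorem 2.** *Let $E$ be $\delta$-round, and let all its two-dimensional subspaces be $\delta_2$-round, where $\delta\le\delta_2\le1$. Let $0<h\le\sqrt{\delta\delta_2}/24$. Then, for all admissible data and all $x_0$, the sequence (3) converges strongly to the solution $x^*$ of (2).*

**Proof.** *Step 1.* We show that, for every nonexpansive $T$ and $p\in\operatorname{Fix}T$,
$$\|2S_Tx-x-p\|\le\|x-p\|,\qquad\|x-S_Tx\|\ge\tfrac h2\|x-Tx\|.\tag{6}$$
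Translate so that $p=0$. Put $k_1=Ax$, $y=x-\frac h2k_1$ and $k=Ay$. Since $A$ is $2$-Lipschitz, $\|k-k_1\|\le h\|k_1\|$. Hence $\|k_1\|\le2\|k\|$, which is the second inequality.

For the first, we may assume $k\ne0$. We have $\|y-k\|=\|Ty\|\le\|y\|$. By Lemma 3, applied in a plane containing $y$ and $k$, the function $t\mapsto\|y-tk\|$ is nonincreasing on $[0,\delta_2/8]$. Since $\frac32h\le\delta_2/16$, the vectors $y'=y-\frac32hk$ and $k'=\frac{\delta_2}{16}k$ satisfy $\|y'-k'\|\le\|y'\|$. For $z=2S_Tx-x=x-2hk$, we have
$$\|z-y'\|=\tfrac h2\|k_1-k\|\le h^2\|k\|\le\tfrac\delta8\|k'\|.$$
Lemma 3, now applied in $E$, gives $\|z\|\le\|z+2hk\|=\|x\|$.

*Step 2.* By Lemma 4, we may apply Lemma 1 to $W=\sum_{i\ge1}2^{-i}J_1^{B_i}$. Thus $x^*$ exists, and we translate so that $x^*=0$. Write $S_n=S_{T_n}$. By (6), $\|S_nx\|\le\|x\|$, so
$$\|x_n\|\le\max\{\|x_0\|,\|f(0)\|/(1-\theta)\}.$$
The subdifferential inequality for $\|\cdot\|^2$ gives
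$$\|x_{n+1}\|^2\le(1-(1-\theta)\alpha_n)\|x_n\|^2+2\alpha_n\langle f(0),Jx_{n+1}\rangle.$$

Consider a subsequence along which $\liminf(\|x_{n+1}\|^2-\|x_n\|^2)\ge0$. All limits below are taken along it. Since $x_{n+1}-S_nx_n\to0$, we have $\|x_n\|-\|S_nx_n\|\to0$. By (5) and (6), $x_n-S_nx_n\to0$ and $x_n-T_nx_n\to0$.

Fix $i$, and choose $\epsilon>0$ with $\beta_{n,0},\beta_{n,i}\ge\epsilon$ for large $n$. Then
$$\|T_nx_n\|\le2\epsilon\big\|\tfrac12(x_n+J^{B_i}_{r_n}x_n)\big\|+(1-2\epsilon)\|x_n\|,$$
so (5) gives $x_n-J_{r_n}^{B_i}x_n\to0$. The standard estimate $\|x-J_1^Bx\|\le(2+1/r)\|x-J_r^Bx\|$ and dominated convergence yield $x_n-Wx_n\to0$. Hence $x_{n+1}-Wx_{n+1}\to0$, and Lemma 1 gives $\limsup\langle f(0),Jx_{n+1}\rangle\le0$. By Lemma 2, the whole sequence converges to $0$. □

Without roundness, even boundedness is lost.

**Theorem 3.** *Suppose that $\dim E\ge3$ and that $E$ is not round, and let $h>0$. There exist Lipschitz $m$-accretive operators $B_i:E\to E$ with $B_i0=0$, only finitely many of them nonzero, and weights $\beta_{n,i}$, periodic in $n$ and satisfying (ii) and (iii) with $r_n=1$, that have the following property.*

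*For every constant map $f\equiv u$ and every sequence $\alpha_n\to0$ in $(0,1)$, there is a nonempty open set of starting points for which (3) satisfies $\liminf_n\|x_n\|^{1/n}>1$.*

**Proof.** Put
$$\tau=\tfrac1{10}\min\{h,1\},\quad\kappa=\frac\tau h,\quad\rho=\frac\kappa{1-\kappa},\quad R=1-\tau+\frac{\tau^2}2,\quad\eta=\frac{\tau^3}{20}.$$
Consider the following property, required for every unit vector $w$ and every $\phi$ norming it:
$$\|w+R\xi+v\|\le\|w+\xi\|\qquad(\xi,v\in\ker\phi,\ \|v\|\le\eta\|\xi\|).\tag{7}$$

*Step 1: property (7) implies roundness.* If $e,e'\in\ker\phi$ are unit vectors with $\|e-e'\|\le\eta$, then (7) gives $\|w+Rte'\|\le\|w+te\|$ for $t>0$. The unit circle of a normed plane has length at most $8$; see [15]. Since $\dim\ker\phi\ge2$, any two unit vectors of $\ker\phi$ are therefore joined by $\nu=\lceil4/\eta\rceil$ such steps. The function $t\mapsto\|w+te'\|$ is nondecreasing for $t\ge0$, so $E$ is $R^\nu$-round.

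Thus (7) fails for some $w,\phi,\xi,v$, and this is all that the remaining steps use. By convexity $v\ne0$, and hence $\xi\ne0$.

*Step 2: one step that increases the norm.* For a nonexpansive $V$ with $V0=0$, the operator $\rho(I-V)$ is $m$-accretive. Its resolvent $\widehat V=(I+\rho(I-V))^{-1}$ is characterized by
$$z=\widehat Vy\iff z=(1-\kappa)y+\kappa Vz.\tag{8}$$
Write $M_V=S_{\widehat V}$. From (8) we obtain three facts.

* On every ball centred at $0$, the uniform distance between two such resolvents is at most that between the corresponding maps $V$.
* The map $I-\widehat V$ is $2\kappa$-Lipschitz. Whenever $I-T$ is $2\kappa$-Lipschitz, $I-S_T$ has Lipschitz constant at most $2\tau(1+\tau)\le\frac14$.
* For a linear projection $P$ of norm one, $I-\widehat P=\kappa(I-P)$ and $M_P=P+R(I-P)$. In particular, $\|M_P\|\le1$ and $M_P^l\to P$ in norm.

Write $v=-\frac{\tau^2}2de$ with $\|e\|=1$ and $0<d\le\tau\|\xi\|/10$. Put $P=\phi(\cdot)w$ and
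$$x=w+\xi,\qquad z_1=(1-\rho d)w+(1-\kappa)\xi+\kappa de,$$
$$y=x-\tfrac h2(x-z_1)=\big(1-\tfrac h2\rho d\big)w+\big(1-\tfrac\tau2\big)\xi+\tfrac\tau2de,\qquad z_2=\widehat Py.$$
Define
$$\chi(z)=\tfrac12\max\{0,\ 2d+\phi(z-z_1)-\|z-z_1\|\},\qquad Uz=Pz+\chi(z)(e-w).$$
The function $\phi-2\chi$ is the minimum of two $1$-Lipschitz functions, so $U$ is nonexpansive by Lemma 5. Clearly $0\le\chi\le d=\chi(z_1)$.

Since $\|z_1\|+\phi(z_1)\ge\frac9{10}\|\xi\|-d>2d$, the function $\chi$ vanishes near $0$. Also $z_2-z_1=-\frac12(1-\kappa)\tau\xi+\zeta$ with $\|\zeta\|\le d/2$. Therefore
$$\|z_2-z_1\|-\phi(z_2-z_1)\ge\tfrac9{20}\tau\|\xi\|-d\ge2d,$$
and $\chi(z_2)=0$. Now (8) gives $\widehat Ux=z_1$ and $\widehat Uy=z_2$. Consequently
$$a:=M_Ux=x-\tau(I-P)y=w+R\xi+v,\qquad\|a\|>\|x\|.\tag{9}$$

*Step 3: returning to the ray through $x$.* Since $\phi=1$ on $[a,x]$, Lemma 6 applies. Put $\Pi=P_m\cdots P_1$ and define $g$ by $\Pi M_U(tx)=g(t)x$. Then $g(1)>1$.

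We have $\|a-x\|\le\frac14\|x\|$, so $\phi_1(x)\ge\frac12\|x\|$. Since $I-M_U$ is $\frac14$-Lipschitz, $g$ is increasing. The map $U-P$ is bounded, hence so is $M_U-M_P$, and $g(t)\le t+O(1)$ as $t\to\infty$. Fix $\mu\in(1,g(1))$ and $t_1>1$ with $g(t_1)<\mu t_1$. Then $g/\mu$ maps $[1,t_1]$ into $(1,t_1)$.

The map $\Pi M_U$ is Lipschitz and takes values in $\mathbb Rx$. Hence, for small $\sigma>0$, the bounded set
$$K=\{z:\ 1\le\phi(z)\le t_1,\ \|z-\phi(z)x\|\le\sigma\}$$
contains a uniform neighbourhood of $\mu^{-1}\Pi M_U(K)$. For large $l$, the same holds with $\Pi M_U$ replaced by
$$\Phi=M_{P_m}^l\cdots M_{P_1}^lM_U.$$
This is a composition of $N=ml+1$ maps, each $\frac54$-Lipschitz and fixing $0$. There are therefore a ball $D$ centred at $0$ and $\epsilon_1>0$ such that the following holds.

(∗) If each factor of $\Phi$ is changed by at most $\epsilon_1$ on $D$, the resulting composition still maps $K$ into $\mu K$.

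*Step 4: repeating the cycle at all scales.* For a positive integer $L$, put $\Lambda=\mu^L$ and
$$\chi^\sharp(z)=\sup_{i\ge0}\Lambda^i\chi(\Lambda^{-i}z),\qquad U^\sharp z=Pz+\chi^\sharp(z)(e-w).$$
The function $\phi-2\chi^\sharp$ is an infimum of $1$-Lipschitz functions vanishing at $0$. Thus $U^\sharp$ is nonexpansive and fixes $0$. For $j\ge0$,
$$\Lambda^{-j}\chi^\sharp(\Lambda^jz)=\sup_{i\ge-j}\Lambda^i\chi(\Lambda^{-i}z).$$
If $L$ is large, the terms with $i>0$ vanish on $2D$. Those with $i<0$ are at most $d/\Lambda$. Hence
$$\|\Lambda^{-j}U^\sharp(\Lambda^jz)-Uz\|\le2d/\Lambda\qquad(z\in2D,\ j\ge0).\tag{10}$$

Let $U_s=\mu^sU^\sharp(\mu^{-s}\,\cdot\,)$ for $0\le s<L$. Take as the $B_i$ the operators $\rho(I-V)$, with $V$ running through $U_0,\dots,U_{L-1},P_1,\dots,P_m$, followed by zero operators.

Divide time into cycles of length $N$. In cycle $k\ge0$, select $U_{k\bmod L}$ once, and then each of $P_1,\dots,P_m$ in turn, $l$ times. If $i(n)$ is the index selected at time $n$, put
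$$\beta_{n,i}=\epsilon2^{-i-1}+(1-\epsilon)\mathbf 1_{\{i=i(n)\}},\qquad i\ge0,$$
where $0<\epsilon<1$. These weights have period $NL$ and satisfy (ii) and (iii).

Rescaling commutes with the formation of resolvents, averages and midpoint steps. By (10), we can fix $L$ large and $\epsilon$ small so that, throughout every cycle $k$, the map $\mu^{-k}S_{T_n}(\mu^k\,\cdot\,)$ is within $\epsilon_1/2$ on $D$ of the corresponding factor of $\Phi$. The viscosity term adds an error $O(\alpha_n)$. By (∗), there is $k_0$ such that
$$x_{kN}\in\mu^kK\ \Longrightarrow\ x_{(k+1)N}\in\mu^{k+1}K\qquad(k\ge k_0).$$

Each $I-S_{T_n}$ is a contraction, so each map $x_n\mapsto x_{n+1}$ is a homeomorphism of $E$. Thus $x_{k_0N}\in\mu^{k_0}K$ for a nonempty open set of starting points. For these, $\|x_{kN}\|\ge\mu^k$ when $k\ge k_0$. The bound $\|x_{n+1}\|\le\frac54\|x_n\|+\|u\|$ handles the intermediate indices and gives $\liminf\|x_n\|^{1/n}\ge\mu^{1/N}$. □

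A stable step also controls the distance to Hilbert space. The use of inequality (11) and its smoothing by convolution are borrowed from the theory of $\delta$-monotone mappings; see [7].

**Theorem 4.** *There are absolute constants $C,c>0$ with the following properties.*

(a) *If $h$ is stable for $E$, then $d_H(E)\le C\max\{1,h^{-2}\}$.*

(b) *For every $\epsilon\in(0,1]$, there is a space $E$ with $d_H(E)\ge1/\epsilon$ in which the conclusion of Theorem 2 holds for all $0<h\le c\sqrt\epsilon$.*

**Proof.** (a) We may assume $\dim E\ge3$. By the proof of Theorem 3, property (7) holds and $E$ is round. Thus $E$ is smooth and strictly convex. Let $\phi_x$ denote the functional norming $x$.

For unit vectors $x,y$, put $t=\phi_x(y)$, $t'=\phi_y(x)$, $\Delta=2-t-t'$ and $\xi=y-tx$. By homogeneity and continuity, (7) holds with $tx$ in place of $w$. Applying $\phi_y$ to it, we get
$$\eta\|\xi\|\,\|\phi_y|_{\ker\phi_x}\|\le(1-R)\phi_y(\xi)=(1-R)(1-tt')\le\tau\Delta.$$
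Since $\|x-y\|\le\|\xi\|+1-t$ and $\|\xi\|\le2$, inequality (4) gives
$$\|x-y\|\,\|\phi_x-\phi_y\|\le(2+2\tau/\eta)\Delta\le(4\tau/\eta)\Delta.$$

Fix a unit vector $w$ and a nonzero finite-dimensional subspace $Y\subset\ker\phi_w$. On $Y$, consider the strictly convex $C^1$ function $N(v)=\|w+v\|$. Let $v,v'$ lie in the unit ball of $Y$, and let $x,y$ be the normalizations of $w+v$ and $w+v'$. Since $N(v),N(v')\in[1,2]$, we have $\langle v-v',N'(v)-N'(v')\rangle\ge\Delta$. The identities $w+v=x/\phi_w(x)$ and $w+v'=y/\phi_w(y)$ give $\|v-v'\|\le6\|x-y\|$. Hence, with $L=24\tau/\eta=480\tau^{-2}$,
$$\|v-v'\|\,\|N'(v)-N'(v')\|\le L\,\langle v-v',N'(v)-N'(v')\rangle.\tag{11}$$

Convolve $N$ with a smooth probability density supported in the ball of radius $\frac12$. The result is smooth and strictly convex, and by the triangle inequality it satisfies (11) on that ball. At some interior point its Hessian $\mathsf H$ is nonzero, and
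$$\|k\|\,|\mathsf H(k,v)|\le L\,\mathsf H(k,k)\qquad(k,v\in Y,\ \|v\|=1).$$
Normalize $\mathsf H$ so that the maximum of $\mathsf H(v,v)$ on the unit sphere is $1$, and let $v$ attain it. Suppose that $\|k\|=1$ and $\mathsf H(k,k)\le s^2$, where $0<s<1$. Changing the sign of $k$ if necessary, assume $\mathsf H(k,v)\ge0$. The last display, applied to $k+sv$, gives $(1-s)s\le4Ls^2$, so $s\ge1/(4L+1)$.

Thus $d_H(Y)\le4L+1$ for every $Y$. A limit of the inner products along an ultrafilter gives the same bound for $\ker\phi_w$; compare [5]. Finally, $E=\mathbb Rw\oplus\ker\phi_w$ with projections of norm at most $2$, which proves (a).

(b) Let $E$ be $\ell_2$ with the norm $\|x\|^2=\|x\|_4^2+\epsilon^2\|x\|_2^2$. The parallelogram law, applied to signed sums of $n$ unit coordinate vectors, gives $d_H(E)^2\ge n/(\sqrt n+\epsilon^2n)$. Hence $d_H(E)\ge1/\epsilon$.

Let $D_x(v)$ be the first-order Taylor remainder of $\|\cdot\|_4^2$ at $x$. It satisfies $0\le D_x(v)\le3\|v\|_4^2$ by [16]. The remainder of $\|\cdot\|^2$ is $D_x(v)+\epsilon^2\|v\|_2^2$, which lies between $\frac{\epsilon^2}2\|v\|^2$ and $3\|v\|^2$. By Example 1, $E$ is $\epsilon/\sqrt6$-round.

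We claim that $D_x(-v)\le C_0D_x(v)$ for an absolute constant $C_0\ge1$. We may assume $\|x\|_4=1$. Using coordinatewise products, put $z=(x+v)^2$ and $a=\|xv\|_2^2$. Then
$$D_x(v)=a+\|z\|_2-\langle x^2,z\rangle.$$
Let $\perp$ denote the component orthogonal to the unit vector $x^2$ of $\ell_2$. For $\|v\|_4\le\frac12$, we have $\frac14\le\|z\|_2\le\frac94$, $\langle x^2,z\rangle\geq0$ and $a\le\frac14$. Therefore
$$D_x(v)\asymp a+\|z^\perp\|_2^2\asymp a+\|(v^2)^\perp\|_2^2=a+\|v\|_4^4-a^2\asymp a+\|v\|_4^4.$$
For $\|v\|_4\ge\frac12$, this estimate, convexity and the bound $D_x(v)\ge\|v\|_4^2-4\|v\|_4$ give $D_x(v)\asymp\|v\|_4^2$. Both expressions are even in $v$, which proves the claim.

In a plane, the kernel of a norming functional is a line. By the claim and convexity, all planes in $E$ are therefore $C_0^{-1}$-round. Apply Theorem 2 with $\delta_2=C_0^{-1}$ and $\delta=\delta_2\epsilon/\sqrt6$. □

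Combining the three theorems, we obtain the characterization.

**Corollary 1.** *For a real Banach space $E$ with $\dim E\ge3$, the following are equivalent:*

1. *$E$ is round;*
2. *some $h>0$ is stable for $E$;*
3. *there is $h_0>0$ such that (3) converges strongly to the solution of (2) for all $0<h\le h_0$, all admissible data and all $x_0$.*

*These conditions imply that $E$ is isomorphic to a Hilbert space.*

The last implication cannot be reversed, since $\ell_4^3\oplus_2\ell_2$ is not round.

## 3 Application to $L_q$ spaces

An $L_q$ space of dimension at least three contains $\ell_q^3$ isometrically. Example 1 and Theorem 3 give the following.

**Corollary 2.** *Let $1<q<\infty$, $q\ne2$. No step size is stable for $\ell_q$, or for any $L_q$ space of dimension at least three.*

For $q<2$, the variation of the parameters is essential for this failure.

**Theorem 5.** *Let $E=L_q$ with $1<q<2$, and let $0<h<1$. If the data are admissible and $\beta_{n,i}$ and $r_n$ do not depend on $n$, then (3) converges strongly to the solution of (2).*

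**Proof.** Write $T=T_n$, $A=I-T$ and $S=S_T$. Lemma 1 applies with $W=T$, and we translate so that $x^*=0$. For real $a,v$, the first-order Taylor remainder of $|\cdot|^q$ satisfies the elementary estimate
$$D(a,v):=|a+v|^q-|a|^q-q|a|^{q-2}av\asymp(|a|+|v|)^{q-2}v^2.\tag{12}$$

*Step 1: a Lyapunov function.* Given $x$, put $k_1=Ax$, $y=x-\frac h2k_1$, $k=Ay$ and $e=k_1-k$. Also put
$$g=\tfrac2h(Tx-Ty)=k_1-\tfrac2he,\qquad g'=\tfrac2h(Ty-TSx).$$
Direct computation gives
$$k=(1-\tfrac h2)k_1+\tfrac h2g,\qquad2k-k_1=(1-h)k_1+hg,\qquad ASx=(1-h)k+\tfrac h2k_1+\tfrac h2g'.$$
By nonexpansiveness, $\|g\|\le\|k_1\|$ and $\|g'\|\le\|2k-k_1\|\le\|k_1\|$. Let
$$\Gamma=(1-\tfrac h2)|k_1|^q+\tfrac h2|g|^q-|k|^q\ge0.$$
Convexity yields
$$\|ASx\|^q\le\|Ax\|^q-(1-h)\int\Gamma.\tag{13}$$

Next, $x=y+\frac h2(e+k)$ and $Sx=y+\frac h2(e-k)$. Expanding at $y$ and using the convexity of $D(y,\cdot)$, we obtain pointwise
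$$|Sx|^q-|x|^q\le h\big(|y-k|^q-|y|^q\big)+\tfrac h2\big(D(y,e)-D(y,-k)\big).$$
The first term has nonpositive integral, since $\|Ty\|\le\|y\|$.

By (12) and convexity, there is $\sigma>0$ such that $D(y,e)\le\frac12D(y,-k)$ wherever $|e|\le\sigma|k|$. Elsewhere, $D(y,e)\le C|e|^q\le C'\Gamma$. Here the first inequality uses $q<2$. The second holds because $\Gamma$ is a continuous $q$-homogeneous function of $(k,e)$ that is positive for $e\ne0$.

By (12) and Hölder's inequality, $\int D(y,-k)\ge c\|k\|^2(\|y\|+\|k\|)^{q-2}$ when $k\ne0$. Moreover, $\|k\|\ge(1-h)\|Ax\|$ and $\|y\|+\|k\|\le4\|x\|$. In view of (13), for a large constant $K$ the function $V(x)=\|x\|^q+K\|Ax\|^q$ satisfies
$$V(Sx)\le V(x)-c\|Ax\|^2(1+\|x\|)^{q-2},\tag{14}$$
with a new constant $c>0$.

*Step 2: convergence.* Put $V_n=V(x_n)$, $M_n=1+\|x_n\|$, $t_n=\|Ax_n\|/M_n\le2$, and $J_qx=\|x\|^{q-2}Jx$, with $J_q0=0$. We have
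$$\|x_{n+1}\|^q\le(1-\alpha_n)\|Sx_n\|^q+\alpha_n\theta\|x_n\|^q+q\alpha_n\langle f(0),J_qx_{n+1}\rangle.$$
Since $\|Ax_{n+1}\|\le\|ASx_n\|+C\alpha_nM_n$ and $\|ASx_n\|\le t_nM_n$, we also have
$$\|Ax_{n+1}\|^q\le(1-\alpha_n)\|ASx_n\|^q+C\alpha_nM_n^q(t_n+\alpha_n)^{q-1}.$$
Combine these inequalities with (14), treating the cases $t_n\le\alpha_n^{1/3}$ and $t_n>\alpha_n^{1/3}$ separately. For large $n$ and a sequence $\epsilon_n\to0$, this gives
$$V_{n+1}\le(1-(1-\theta)\alpha_n)V_n+M_n^q\big(\alpha_n\epsilon_n-\tfrac c2t_n^2\big)+q\alpha_n\langle f(0),J_qx_{n+1}\rangle.\tag{15}$$
Here $M_n^q\le2(1+V_n)$, and the last term is at most $C\alpha_nM_n^{q-1}$. Thus $V_{n+1}\le(1-\frac{1-\theta}2\alpha_n)V_n+C\alpha_n$ for large $n$, and $\{V_n\}$ is bounded.

Along any subsequence with $\liminf(V_{n+1}-V_n)\ge0$, inequality (15) forces $t_n\to0$, and hence $Ax_{n+1}\to0$. Lemma 1 gives $\limsup\langle f(0),Jx_{n+1}\rangle\le0$. The same holds for $J_q$, because $J_qx\to0$ as $x\to0$. By (15) and Lemma 2, $V_n\to0$. □

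## 4 Application to Runge–Kutta methods

Consider an explicit Runge–Kutta method with strictly lower triangular matrix $\mathsf A=(a_{ij})$ and weights $b_i\ge0$, $\sum b_i=1$. Its step is
$$y_i=x-h\sum_{j<i}a_{ij}k_j,\qquad k_i=(I-T)y_i,\qquad S_Tx=x-h\sum_ib_ik_i.\tag{16}$$
Define polynomials in $\tau$ by
$$(R_i)_i=(I+\tau\mathsf A)^{-1}\mathbf 1,\qquad(\gamma_i)_i=b^{\mathsf T}(I+\tau\mathsf A)^{-1},\qquad R=1-\tau\sum_ib_iR_i.$$

**Theorem 6.** *Let $\dim E\ge3$, and use the step (16) in (3).*

(a) *If $E$ is round, the conclusion of Theorem 2 holds for all sufficiently small $h>0$.*

(b) *Suppose that some index $j$ satisfies $b_j=0$, $\gamma_j\not\equiv0$, and $R_j\not\equiv R_i$ for all $i\ne j$. If $E$ is not round, the conclusion of Theorem 3 holds for every $h>0$.*

**Proof.** (a) Let $E$ be $\delta$-round, $T0=0$ and $Tx\ne x$. By induction, $\|k_i-k_1\|\le Ch\|k_1\|$ for $h\le1$, where $C$ depends only on the method. For small $h$, this gives the second inequality in (6). It also shows that $z=2S_Tx-x$ satisfies $\|z-y_i\|\le\frac\delta8\|k_i\|$ for all $i$. If $\phi$ norms $z$, Lemma 3 gives $\phi(k_i)\ge0$, so $\|z\|=\phi(z)\le\phi(x)\le\|x\|$. Thus (6) holds, and this is the only property of $S_T$ used in Step 2 of the proof of Theorem 2.

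(b) Choose $0<\kappa\le\frac1{10}$ so small that, at $\tau=h\kappa$, we have $0<R<1$, $\gamma_j\ne0$, $R_j\ne0$ and $R_j\ne R_i$ for $i\ne j$. Require also that, whenever $I-T$ is $2\kappa$-Lipschitz, the maps $I-S_T$ and $x\mapsto x-y_i$ are $\frac14$-Lipschitz. Put $\rho=\kappa/(1-\kappa)$. Again $M_P=P+R(I-P)$ for norm-one projections. Steps 1, 3 and 4 of the proof of Theorem 3 then apply unchanged, provided that (9) can be realized for some $\eta>0$ independent of $w,\phi,\xi$.

Let $x=w+\xi$ and $P=\phi(\cdot)w$, and let $e\in\ker\phi$ be a unit vector. Run (16) with the prescribed slopes
$$k_i=\kappa(I-P)y_i\quad(i\ne j),\qquad k_j=\kappa(I-P)y_j+\rho dw-\kappa de.$$
The points $z_i=y_i-k_i$ equal $w+(1-\kappa)R_i\xi+O(d)$. Define $\chi$ and $U$ as before, with $z_j$ in place of $z_1$. There is $c>0$, depending only on the method, $h$ and $\kappa$, such that for $0<d\le c\|\xi\|$ the function $\chi$ vanishes near $0$ and at every $z_i$ with $i\ne j$. By (8), $\widehat Uy_i=z_i$ for all $i$. Since $b_j=0$,
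$$M_Ux=w+R\xi+\tau\gamma_jde.$$
This gives (9) with $\eta=c\tau|\gamma_j|$. □

Part (b) covers the generalized midpoint steps $x-hA(x-shAx)$ for $0<s\le1$, including the extragradient step $s=1$. It also covers Heun's third-order method, for which $a_{21}=\frac13$, $a_{31}=0$, $a_{32}=\frac23$ and $b=(\frac14,0,\frac34)$.

**Remark 1.** Two cases are not decided here. In dimension two, we prove only that roundness is sufficient. For $q>2$, we do not determine whether (3) always converges in $L_q$ for small $h$ when the weights and the resolvent parameter are constant.
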